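# Sharp Mixing and Tail Conditions for Locating a Change Point in the Spectral Density of General Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a change in the spectral density can be located when the Wold innovations are only uncorrelated. For i.i.d. sub-Weibull innovations and geometric mixing, Mosaferi, Safikhani and Bai (2025) give an error of order $\xi^{-2}$, where $\xi$ is the Euclidean jump in the autoregressive coefficients. We consider two long, independent stationary segments with bounded sums of absolute autocovariances and spectral densities bounded away from zero. For every $\beta$-mixing rate with $\beta(1)=1$ and every square-integrable bound $Q\ge1$ on the tail quantiles, we find, up to constants, the smallest jump that can be located with a given accuracy. The order $\xi^{-2}$ is uniformly attainable if and only if
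$$\sup_{k\ge1}k^2\int_0^{\beta(k)}Q(v)^4\,dv<\infty .$$
For polynomial mixing and tails, the minimax error has three phases. The lower bound holds even when both laws are known. It is matched by an estimator and a confidence interval that use the class but neither the two laws nor the jump size.

## 1 Introduction

Many recordings change their oscillatory behavior at an unknown time while their level stays the same. An EEG at the onset of a seizure is a standard example. Such a change appears in the spectral density, and there is seldom reason to believe that the signal is linear. We consider the offline problem of locating one spectral change from the complete record.

Methods for this problem include those based on the spectral distribution (Picard, 1985; Lavielle and Ludeña, 2000) and on piecewise autoregressions (Davis et al., 2006). Casini and Perron (2021) develop minimax tests under summable cumulants. For a jump of size $\xi$ in regression coefficients, the usual localization error is $\xi^{-2}$ (Bai, 1997). Xu et al. (2024) obtain it in high dimensions under exponentially decaying dependence and sub-Weibull tails. For changes in a marginal distribution, Ben Hariz et al. (2007) give upper bounds under slowly decaying correlations. The standard lower bounds (see Yu, 2020) do not show how the error depends on a mixing rate.

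The closest work is that of Mosaferi, Safikhani and Bai (2025), henceforth MSB. They use the Wold decomposition to write each segment as an infinite-order autoregression, and they give the error $\xi^{-2}$ for a refitted least squares estimator. The decomposition applies to nonlinear series, but it produces only uncorrelated innovations. Their theory assumes i.i.d. innovations, along with sub-Weibull tails and geometric $\beta$-mixing. To our knowledge, it has not been determined for which general time series their rate is possible.

In this article, we answer that question for independent stationary segments and long records. We drop the independence of the innovations and work under Conditions A and B below. For each mixing rate $\beta$ and tail bound $Q$, an explicit quantity $\omega_m$ is, up to constants, the smallest jump that can be located with error of order $m$ (Theorems 3.1 and 4.1). It follows that the rate $\xi^{-2}$ is attainable exactly when
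$$\Theta:=\sup_{k\ge1}k^2\int_0^{\beta(k)}Q^4<\infty \tag{1}$$
(Theorem 5.1). Theorem 5.2 gives the minimax rate for polynomial $\beta$ and $Q$.

Condition (1) differs from the two familiar conditions of spectral analysis. For bounded series with $\beta(k)=k^{-a}$, each sample autocovariance satisfies a central limit theorem when $a>1$. The usual sufficient condition for summable fourth cumulants is $a>3$ (Andrews, 1991). The threshold for locating a spectral change is $a\ge2$, and at $a=3/2$ the minimax error is of order $\xi^{-5/2}$.

There are two main technical steps: (1) a least favorable pair of processes built from bursts that move many autocovariances at once, and (2) a sharp bound for linear combinations of arbitrarily many sample autocovariances, in which Hilbert's inequality handles the boundary case.

Several ingredients are borrowed. The quantile formulation, the truncation and blocking argument, and the use of long sojourns in counterexamples come from the central limit theory of Doukhan et al. (1994), Bradley (1997) and Rio (2017). Bounding a cumulant through the largest gap between its time points is standard (Andrews, 1991). Our rule for overlapping bursts is that of Matheron's (1968) dead leaves model. Estimating the regimes first and the date second follows Kaul et al. (2021) and MSB.

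Section 2 gives the model and defines $\omega_m$. Sections 3 and 4 construct the least favorable pair and the estimator. Section 5 evaluates the rates, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Finite vectors are padded with zeros when needed. The cardinality of a set $I$ is $|I|$, and TV is total variation distance. We use $\vee$ and $\wedge$ for maximum and minimum. Unless stated otherwise, $c,C>0$ depend only on the constants $M$ and $\kappa$ below and may change between appearances.

## 2 Preliminaries and Model Formulation

### 2.1 Preliminaries

Fix a constant $\kappa\ge2$ and a nonincreasing sequence $\beta(k)\to0$ with $\beta(0)=\beta(1)=1$. Fix also a nonincreasing function $Q:(0,1]\to[1,\infty)$ with $M:=\int_0^1Q^2<\infty$.

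For a stationary process $X$, let $\gamma(k)$ be the autocovariance at lag $k$. Let $\beta_X(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws.

**Condition A** (On the distribution of a segment). The process is strictly stationary with mean zero, and:

- (a) $\mathbb P(|X_0|>Q(v))\le v$ for all $v\in(0,1]$;
- (b) $\beta_X(k)\le\beta(k)$ for all $k\ge1$;
- (c) $\sum_{k\in\mathbb Z}|\gamma(k)|\le\kappa$, and $g(\lambda):=\sum_{k\in\mathbb Z}\gamma(k)e^{ik\lambda}\ge1/\kappa$ for all $\lambda$.

Let $\mathcal P$ be the class of laws satisfying Condition A.

**Remark 1.** The spectral density is $g/2\pi$. Part (c) gives the representation used by MSB,
$$X_t=\sum_{k\ge1}\phi_kX_{t-k}+\epsilon_t,\qquad \sum_{k\ge1}|\phi_k|<\infty,$$
with uncorrelated $\epsilon_t$ (Lemma C.2). The requirements $Q\ge1$ and $\kappa\ge2$ leave room in $\mathcal P$ around a sequence of independent signs. The requirement $\beta(1)=1$ makes (b) vacuous at lag one.

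### 2.2 Time series model with a change point

**Condition B** (On the change point).

- (a) We observe $X_t=X_t^{(1)}$ for $1\le t\le\tau$ and $X_t=X^{(2)}_t$ for $\tau<t\le T$. The processes $X^{(1)},X^{(2)}$ are independent and have laws in $\mathcal P$.
- (b) For a known integer $n$, we have $3n\le\tau\le T-3n$.

Write $\mathbb P_\tau$ for the law of the data. Let $\phi^{(j)}$ and $\gamma_j=(\gamma_j(k))_{k\ge0}$ be the coefficients and autocovariances of $X^{(j)}$. The *jump size* is
$$\xi_2=\|\phi^{(1)}-\phi^{(2)}\|.$$

Let $R_{n,T}(\xi)$ be the smallest $r\ge0$ for which some estimator satisfies $\mathbb P_\tau(|\hat\tau-\tau|\le r)\ge3/4$ whenever Condition B holds and $\xi_2\ge\xi$. The minimax error in long records is
$$R(\xi)=\limsup_{n\to\infty}\ \sup_{T\ge6n}R_{n,T}(\xi).$$

**Remark 2.** MSB write the autoregression across the change point and treat each segment as stationary. We use independent stationary segments, as in Davis et al. (2006). Our jump includes all lags, whereas theirs includes the first $p$ and the remaining coefficients are assumed small.

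### 2.3 Definition of the critical jump size

For $v\in(0,1)$, let $N(v)=\min\{k:\beta(k)\le v\}$. This function is nonincreasing, right-continuous and at least 2. Moreover, $N(v)>k$ if and only if $v<\beta(k)$. For integers $m\ge m_0:=2N(1/2)$, put
$$u_m=\min\{v\in(0,1):N(v)\le mv\},\qquad p_m=N(u_m).$$
Let $W(x)=\int_0^xQ^2$. For $k\ge1$, define $z_k$ by $W(z_k)=M/k$, and put $b_k=\beta(k)\wedge z_k$.

**Definition 2.1.** The critical jump size $\omega_m>0$ is given by $\omega_m^2=V_m/m+B_m^2$, where
$$V_m=\max_{k\ge1}\,k^2\int_{u_m}^{u_m\vee b_k}Q^4,\qquad B_m^2=\sum_{k\ge1}\Big(\int_0^{u_m\wedge b_k}Q^2\Big)^2 .$$

To interpret this, think of episodes of height $Q(v)$ and duration $N(v)$ that occupy a fraction $v$ of the time. If $v<u_m$, a window of length $m$ can miss them altogether, and $B_m$ measures the jump that they can carry. The more frequent episodes contribute the variance $V_m$. In $V_m$, one factor $k$ comes from the duration of an episode and the other from the number of lags that it moves. The cap $z_k$ reflects Condition A(c).

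## 3 Construction of a Least Favorable Pair

The simplest example is a sequence of independent signs, interrupted about once every $p^{1+a}$ steps by a run of length $p$, where $a>1$. The runs are constant before the change and alternating after it. This moves order $p$ autocovariances by order $p^{-a}$ each, so $\xi_2^{-2}$ is of order $p^{2a-1}$. When $a<2$, the wait between runs is much longer than $\xi_2^{-2}$.

For general $\beta$ and $Q$, choose $\varepsilon>0$, $z\in(0,1]$ and $r\in(0,1]$. Choose also three measurable functions on $(0,z)$: a bounded integer length $\ell(v)\in[2,N(v)]$, an amplitude $A(v)\in[1,Q(v)]$, and a bias $h(v)\in[-1,1]$.

1. Take a Poisson process on $\mathbb Z\times(0,z)$ with intensity $\varepsilon\,dv/\ell(v)$ at each site. A point $(s,v)$ is a *burst* with mark $v$, covering the times $s,\dots,s+\ell(v)-1$.
2. Independently give each burst a type $\varsigma\in\{-1,1\}$ with mean $h(v)$. Also give it an independent stationary symmetric Markov chain $S_t\in\{-1,1\}$ with $\mathbb ES_0S_k=r^k$.
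3. Among the bursts covering $t$, select the one with the smallest mark, and set $X_t=A(v)\varsigma^tS_t$. If none covers $t$, let $X_t$ be an independent uniform sign.

The first regime uses $h$ and the second uses $-h$. Equivalently, $X^{(2)}$ has the law of $((-1)^tX_t^{(1)})_t$.

### 3.1 Theoretical guarantee for the least favorable pair

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $c=c(\alpha,M,\kappa)>0$ with the following property. For each $m\ge m_0$, there are two finitely dependent laws in $\mathcal P$, with the same one-dimensional marginal and the same innovation variance, such that $\xi_2\ge c\,\omega_m$ and, under Condition B(a),*
$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le\alpha\qquad\text{for all }T\text{ and all }|\tau-\tau'|\le m .$$
*Consequently, for any set $\mathcal T$ of $m+1$ consecutive dates, any data-dependent set $\hat I$ and any $k\ge1$,*
$$\min_{\tau\in\mathcal T}\mathbb P_\tau\big(\tau\in\hat I,\ |\hat I|\le k\big)\le\alpha+\frac{k}{m+1}. \tag{2}$$

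The set $\hat I$ may use both laws. The obstruction is therefore not caused by estimating nuisance parameters or by using only second-order statistics.

## 4 Construction of an Optimal Estimator

Define the sample autocovariances
$$\hat\gamma_{s,l,p}=\Big(\frac1l\sum_{t=s+1}^{s+l}X_tX_{t+k}\Big)_{0\le k<p}.$$
Let $\Pi$ be Euclidean projection onto the $\ell_1$ ball of radius $\kappa$. Let $\mathcal D=\{m\ge m_0:mp_m\le n\}$.

**Algorithm 1** (Estimator and confidence interval for $\tau$).

**Input:** The data, $n$, the class $(\beta,Q,\kappa)$, and a threshold $K$.

**Step 1:** Let $m^\circ$ minimize $\omega_m$ over $\mathcal D$. With $p^\circ=p_{m^\circ}$, compute
$$\tilde\gamma_1=\Pi\hat\gamma_{0,n,p^\circ},\qquad\tilde\gamma_2=\Pi\hat\gamma_{T-2n,n,p^\circ},\qquad\tilde\Delta=\|\tilde\gamma_1-\tilde\gamma_2\|.$$

**Step 2:** Let $\hat m$ be the smallest $m\in\mathcal D$ with $\tilde\Delta\ge K\omega_m$. If there is none, return $\hat\tau=3n$ and $\hat I=\{3n,\dots,T-3n\}$. Otherwise, let $d$ consist of the first $p_{\hat m}$ coordinates of $\tilde\gamma_1-\tilde\gamma_2$.

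**Step 3:** For $1\le j\le J:=\lfloor(T-6n)/(2\hat m)\rfloor$, compute
$$s_j=\Big\langle d,\ \hat\gamma_{3n+2\hat m(j-1),\,\hat m,\,p_{\hat m}}-\tfrac12(\tilde\gamma_1+\tilde\gamma_2)\Big\rangle .$$
Let $\hat\jmath$ maximize $\sum_{i=1}^js_i$ over $0\le j\le J$.

**Output:** $\hat\tau=3n+2\hat m\hat\jmath$ and $\hat I=\{\hat\tau-2\hat m,\dots,\hat\tau+2\hat m\}$.

### 4.1 Theoretical results for the estimator

The following lemma bounds the omitted lags, the noise in one block and the error in Step 1 by the same quantity.

**Lemma 4.1.** *Suppose $X$ satisfies Condition A. Let $m\ge m_0$, $p=p_m$ and $\gamma=(\gamma(k))_{k\ge0}$. Then:*

- *(i) $\sum_{k\ge p}\gamma(k)^2\le\kappa^2\omega_m^2$.*
- *(ii) If $d\in\mathbb R^p$ and $\|d\|_1\le2\kappa$, then $\mathbb E|\langle d,\hat\gamma_{0,m,p}-\gamma\rangle|\le C\omega_m(\|d\|+\omega_m)$.*
- *(iii) If $n\ge mp$, then $\mathbb E\|\Pi\hat\gamma_{0,n,p}-\gamma\|\le C\omega_m$.*

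**Theorem 4.1.** *Suppose Conditions A and B hold and $\mathcal D\neq\emptyset$. There is $C_0=C_0(M,\kappa)$ such that, for $\alpha\in(0,1)$ and $K=C_0/\alpha$, both of the following hold with probability at least $1-\alpha-2\beta(n)$:*

- *(i) $\tau\in\hat I$;*
- *(ii) $|\hat\tau-\tau|\le2m$ and $|\hat I|\le4m+1$ for every $m\in\mathcal D$ with $\xi_2\ge2\kappa^2K\omega_m$.*

Coverage requires no lower bound on the jump. Combining the two theorems identifies the critical jump size.

**Corollary 4.1.** *There are $c,C>0$, depending only on $M$ and $\kappa$, such that for every $m\ge m_0$:*

- *(i) if $\xi\le c\,\omega_m$ and $T\ge6n+m$, then $R_{n,T}(\xi)\ge m/8$;*
- *(ii) if $\xi\ge C\omega_m$, $n\ge mp_m$ and $\beta(n)\le1/16$, then $R_{n,T}(\xi)\le2m$.*

*In particular, $\xi\le c\,\omega_m$ implies $R(\xi)\ge m/8$, and $\xi\ge C\omega_m$ implies $R(\xi)\le2m$.*

## 5 Localization Rates under Specific Conditions

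In this section $\xi\to0$, and implicit constants may depend on the class.

**Theorem 5.1.** *Under Conditions A and B, if (1) holds, then $R(\xi)\asymp\xi^{-2}$. If (1) fails, then $\xi^2R(\xi)\to\infty$.*

Evaluating (1) shows how far the mixing or the tail assumption of MSB can be relaxed in our model when the other is kept.

- *Sub-Weibull tails.* Let $Q(v)=\log^{1/\theta}(e/v)$ with $\theta>0$. Then $\int_0^xQ^4\asymp x\log^{4/\theta}(e/x)$, so the rate $\xi^{-2}$ is attainable exactly when $\beta(k)=O(k^{-2}(\log k)^{-4/\theta})$.
- *Geometric mixing.* Let $\beta(k)=\exp\{-(k-1)^\theta\}$ for $k\ge1$. Then the rate is attainable exactly when $\int_0^xQ^4=O(\log^{-2/\theta}(1/x))$ as $x\to0$.

Under (1), Corollary 4.1 needs segments of length of order $p_m\xi^{-2}$, with $m\asymp\xi^{-2}$. For comparison, Condition B(b) of MSB requires at least order $p^4\xi^{-2}$ for their autoregressive order $p$.

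**Theorem 5.2.** *Suppose Conditions A and B hold with $\beta(k)=k^{-a}$ for $k\ge1$ and $Q(v)=v^{-1/q}$, where $a>0$ and $2<q\le\infty$. With $s=1-2/q$,*
$$R(\xi)\asymp\begin{cases}\xi^{-2},& a(1-4/q)\ge2,\\[2pt] \xi^{-2(1+a)/(2as-1)},& a(1-4/q)<2\ \text{ and }\ as>1,\\[2pt] \xi^{-2(1+a)/(as)},& as\le1.\end{cases}$$

For $q=\infty$, the least favorable series take only the values $\pm1$. The slower rates therefore occur without heavy tails.

## 6 Discussion and Future Work

For independent stationary segments, the rate of MSB extends to nonlinear series up to the boundary (1), and no procedure attains it uniformly beyond that boundary. This does not contradict their results, which assume i.i.d. innovations and geometric mixing.

Three questions remain. The requirement $n\ge mp_m$ is sufficient, but we do not claim that it is necessary. Algorithm 1 adapts to the jump, but it uses the class $(\beta,Q,\kappa)$ and its constants are conservative. Finally, we have not derived a limiting distribution, which would be needed for intervals with asymptotically exact coverage.

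# Supplementary Material

Section A proves the lower bound, Section B proves the results of Sections 4 and 5, and Section C contains the auxiliary lemmas. When $m$ is fixed, we drop it from $u_m,p_m,V_m,B_m,\omega_m$. We also write
$$w=W(u),\qquad L=Q(u),\qquad x_k=W(u\wedge\beta(k)),\qquad\Delta=\|\gamma_1-\gamma_2\|.$$
Then $2\le p\le mu\le m/2$ and $uL^2\le w\le M$. The sequence $x_k$ is nonincreasing, and $B^2=\sum_{k\ge1}\min(x_k,M/k)^2$.

We use four standard facts.

**(F1)** If $f$ is nonincreasing and $\mathbb P(|Y|>f(v))\le v$ for all $v$, then $\mathbb E|Y|^j1_F\le\int_0^{\mathbb P(F)}f^j$ for every event $F$ and $j>0$ (the rearrangement inequality).

**(F2)** Suppose the joint law of $(U,U')$ is within total variation $b$ of the product of its marginals. On an enlarged space there is a copy $U^*$ of $U'$, independent of $U$, with $\mathbb P(U^*\ne U')\le b$ (Berbee, 1979). By iteration, if each pair $((D_j)_{j<i},D_i)$ has this property, there are independent copies $D_i^*$ of the $D_i$ with $\mathbb P(D_i^*\neq D_i)\le b$.

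**(F3)** $\sum_{j,k\ge0}|d_jd_k|/(1+j+k)\le\pi\|d\|^2$ (Hilbert's inequality).

**(F4)** For a nonnegative stationary sequence $(\zeta_i)$ and $y>0$, $\mathbb P(\sup_jj^{-1}\sum_{i=1}^j\zeta_i\ge y)\le\mathbb E\zeta_1/y$ (the maximal ergodic inequality).

## A Proofs of Theoretical Results in Section 3

**Proof of Theorem 3.1.** Fix $0<\varepsilon\le1/(16M)$ with $4\varepsilon+\sqrt{2\varepsilon}\le\alpha$. We will choose the other parameters so that
$$\sum_{k\ge1}r^k\int_0^zA^2(1-k/\ell)_+\le4M,\qquad m\int_0^z\frac{h^2}{\ell}\le1. \tag{A.1}$$

*Step 1: Both laws belong to $\mathcal P$.* The process is stationary and centered. It is finitely dependent because $\ell$ is bounded. The marks of the bursts covering a given time form a Poisson process with intensity $\varepsilon\,dv$ on $(0,z)$. For bursts covering both $0$ and $k$, the intensity is $\varepsilon(1-k/\ell(v))_+dv$.

The event $|X_0|>Q(v)$ requires a covering burst with mark below $v$. Its probability is at most $\varepsilon v$, which gives A(a).

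The expected number of bursts covering both $0$ and $k$ is at most $\varepsilon\beta(k)$, since $\ell\le N$. Recompute $(X_t)_{t\ge k}$ using an independent copy of this collection of bursts. The result has the same law and is independent of $(X_t)_{t\le0}$. It differs from the original with probability at most $2\varepsilon\beta(k)$. This gives A(b).

For $k\ge1$, the product $X_0X_k$ has conditional mean zero unless the same burst is selected at both times. Hence
$$\gamma(k)=\varepsilon r^k\int_0^zA(v)^2\,(1-k/\ell(v))_+\,h_k(v)\,\rho_k(v)\,dv .$$
Here $h_k=h$ for odd $k$ and $h_k=1$ for even $k$. The factor $\rho_k(v)\in[e^{-2\varepsilon},1]$ is the probability that no burst with a smaller mark covers $0$ or $k$. By (A.1), $\sum_{k\ne0}|\gamma(k)|\le8\varepsilon M\le1/2$. Since $1\le\gamma(0)\le1+\varepsilon M$, A(c) follows.

The two laws have the same marginal. They also satisfy $g_2(\lambda)=g_1(\lambda+\pi)$, so their innovation variances agree by Lemma C.2. Since $2e^{-2\varepsilon}\ge1$,
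$$\Delta^2\ge\varepsilon^2\sum_{k\text{ odd}}\Big(r^k\int_0^zA^2h\,(1-k/\ell)_+\Big)^2\qquad\text{when }h\ge0. \tag{A.2}$$

*Step 2: Nearby dates cannot be distinguished.* Let $\mathbb P'_\tau$ be the law obtained from a single burst process that uses bias $h$ at sites $s\le\tau$ and bias $-h$ at sites $s>\tau$. Couple it with $\mathbb P_\tau$ by taking the bursts and background signs at sites up to $\tau$ from $X^{(1)}$, and the remaining ones from $X^{(2)}$. The two records agree unless a burst of either process covers both $\tau$ and $\tau+1$. Thus $\mathrm{TV}(\mathbb P_\tau,\mathbb P'_\tau)\le2\varepsilon$.

Let $\tau<\tau'\le\tau+m$. The constructions of $\mathbb P'_\tau$ and $\mathbb P'_{\tau'}$ differ only in the types of the bursts starting in $(\tau,\tau']$. The Hellinger affinity between the two laws of one type is $\sqrt{1-h^2}\ge1-h^2$. The affinity between the two marked Poisson processes is therefore
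$$\exp\Big\{-(\tau'-\tau)\,\varepsilon\int_0^z\frac{1-\sqrt{1-h^2}}{\ell}\Big\}\ge e^{-\varepsilon}.$$
Their total variation distance is at most $\sqrt{1-e^{-2\varepsilon}}\le\sqrt{2\varepsilon}$. The triangle inequality gives $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le\alpha$.

*Step 3: A pair attaining $V/m$.* Let $k$ attain the maximum in $V$. Since $V>0$, we have $b_k>u$ and hence $k<p$. Choose
$$z=b_k,\quad r=1,\quad\ell=k+1,\quad A(v)=Q(v\vee u),\quad h=A^2\sqrt{\frac{\ell}{m\eta}},\quad\text{where }\eta=\int_0^zA^4 .$$
We have $\ell\le N(v)$ on $(0,z)$. Also $\eta\ge uL^4$, so $h^2\le\ell/(mu)\le1$. The first expression in (A.1) is at most $kW(b_k)\le M$, and the second equals one.

There are at least $\ell/5$ odd integers in $[1,\ell/2]$, and $\int_0^zA^2h=\sqrt{\ell\eta/m}$. Thus (A.2) gives
$$\Delta^2\ge\frac{\varepsilon^2\ell^2\eta}{20m}\ge\frac{\varepsilon^2V}{20m}.$$

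*Step 4: A pair attaining $B^2$.* There is an integer $J\ge2$ with
$$\sum_{k\le J}x_k\le2M,\qquad\sum_{k\le J}x_k^2\ge B^2/3 .$$
If $\sum_kx_k\le M$, any large $J$ works. Otherwise take the first $J$ at which the partial sum exceeds $M$. Then $\sum_{k\le J}x_k^2\ge Mx_J$, while
$$\sum_{k>J}\min(x_k,M/k)^2\le\int_0^\infty\min(x_J,M/t)^2\,dt=2Mx_J .$$
This proves the claim. Now choose
$$z=u,\quad r=1-1/J,\quad\ell(v)=N(v)\wedge(m\vee2J),\quad A=Q,\quad h=1 .$$
The first expression in (A.1) is at most $\sum_kr^kx_k\le2M+Jx_J\le4M$. The second is at most one, because $\ell\ge mu$ by Lemma C.1.

For $k\le J$ we have $r^k\ge1/4$, and $\ell(v)\ge2k$ whenever $v<u\wedge\beta(2k-1)$. By (A.2) and the monotonicity of $x_k$,
$$\Delta^2\ge\frac{\varepsilon^2}{64}\sum_{k\le J,\ k\text{ odd}}x_{2k-1}^2\ge\frac{\varepsilon^2}{256}\sum_{k\le J}x_k^2\ge\frac{\varepsilon^2B^2}{768}.$$

One of the two pairs therefore has $\Delta\ge c\,\varepsilon\omega$, and Lemma C.2 gives $\xi_2\ge\Delta/(2\kappa^4)$.

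Finally, fix $\tau_0\in\mathcal T$ and put $F_\tau=\{\tau\in\hat I,|\hat I|\le k\}$. Then $\mathbb P_\tau(F_\tau)\le\alpha+\mathbb P_{\tau_0}(F_\tau)$ and $\sum_{\tau\in\mathcal T}\mathbb P_{\tau_0}(F_\tau)\le k$. Averaging over $\mathcal T$ proves (2). ∎

## B Proofs of Theoretical Results in Sections 4 and 5

**Proof of Lemma 4.1.** For (i), use (F2) to replace $X_k$ by a copy independent of $X_0$. Cauchy–Schwarz and (F1) give $|\gamma(k)|\le2W(\beta(k))$, which equals $2x_k$ for $k\ge p$. The $i$th largest of the numbers $|\gamma(k)|$, $k\ge p$, is therefore at most $2x_i$. By A(c), it is also at most $\kappa/i$. Hence it is at most $\kappa\min(x_i,M/i)$, and summing squares gives (i).

For (ii) and (iii), let $l\ge m$ and write $\hat\gamma=\hat\gamma_{0,l,p}$. Let $\gamma_{<p}$ consist of the first $p$ coordinates of $\gamma$.

*Truncation.* Put
$$Y_t=X_t1\{|X_t|\le L\}-\mu,\qquad\mu=\mathbb EX_01\{|X_0|\le L\},\qquad U_t=X_t^21\{|X_t|>L\}. \tag{B.1}$$
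By (F1), $\mathbb EU_t\le w$. Since $X$ is centered, $|\mu|\le L\wedge(w/L)$. It follows that $|Y_t|\le2L$ and
$$|X_tX_s-Y_tY_s|\le U_t+U_s+3w,\qquad|\gamma(k)-\gamma_Y(k)|\le5w, \tag{B.2}$$
where $\gamma_Y$ is the autocovariance function of $Y$. Replacing $X$ by $Y$ changes $\hat\gamma$ in maximum norm by at most $3w+2l^{-1}\sum_{t=1}^{2l}U_t$. This bound has mean at most $7w$.

*Blocking.* Divide $\{1,\dots,l\}$ into consecutive intervals $I_i$ of length $p$, the last possibly shorter. There are at most $2l/p$ of them. Set
$$D_i=\Big(\sum_{t\in I_i}\{Y_tY_{t+k}-\gamma_Y(k)\}\Big)_{0\le k<p},\qquad\text{so that }\|D_i\|_\infty\le8pL^2 .$$
The observations entering $D_i$ and $D_{i+3}$ are more than $p$ apart, and $\beta(p)\le u$. Apply (F2) within each residue class of $i$ modulo 3, and put $G=l^{-1}\sum_iD_i^*$. The coupling changes $l^{-1}\sum_iD_i$ by at most $32uL^2\le32w$ in expected maximum norm. Consequently,
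$$\hat\gamma-\gamma_{<p}=G+H,\qquad\mathbb E\|H\|_\infty\le44w. \tag{B.3}$$
By independence within residue classes and Lemma C.3, for every $d\in\mathbb R^p$,
$$\mathbb E\langle d,G\rangle^2\le\frac3{l^2}\sum_i\operatorname{Var}\langle d,D_i\rangle\le C\,\frac ml\,\omega^2\big(\|d\|^2+w\|d\|_1^2\big). \tag{B.4}$$

*Conclusion.* Lemma C.1 shows that either $w\le4\omega^2$ or $\sqrt p\,w\le\sqrt2\,\omega$. Since $\|d\|_1\le\sqrt p\|d\|$, in both cases
$$w\|d\|_1\le C\omega(\|d\|+\omega)\qquad\text{whenever }\|d\|_1\le2\kappa. \tag{B.5}$$
For such $d$, this also gives $w\|d\|_1^2\le C(\|d\|+\omega)^2$. Part (ii) now follows from (B.3)–(B.5) with $l=m$.

For (iii), take $l=n\ge mp$. Summing (B.4) over the coordinate vectors gives $\mathbb E\|G\|^2\le C\omega^2$. Let $e=\Pi\hat\gamma-\gamma_{<p}$. Since $\gamma_{<p}$ lies in the ball, $\|e\|_1\le2\kappa$. The projection inequality and (B.5) give
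$$\|e\|^2\le\langle G+H,e\rangle\le\|G\|\,\|e\|+C\,\frac{\|H\|_\infty}{w}\,\omega(\|e\|+\omega).$$
Dividing by $\|e\|$ when $\|e\|>\omega$, we obtain $\|e\|\le\omega+\|G\|+2C\omega\|H\|_\infty/w$. Take expectations and add the bound in (i). ∎

**Proof of Theorem 4.1.** Steps 1 and 2 use only the first and last $2n$ observations. The blocks in Step 3 lie in $(3n,T-3n]$. By Conditions A(b) and B, the joint law of these two parts of the data is within $2\beta(n)$ of the product of their laws. We work under the product law and subtract $2\beta(n)$ at the end. Take $C_0\ge20\kappa$.

By Lemma 4.1(iii) and Markov's inequality, the event
$$\mathcal E=\Big\{\max_{j=1,2}\|\tilde\gamma_j-\gamma_j\|\le K\omega_{m^\circ}/20\Big\}$$
has probability at least $1-C/K$. Condition on the first and last $2n$ observations, and suppose $\mathcal E$ holds.

If $m\in\mathcal D$ and $\xi_2\ge2\kappa^2K\omega_m$, Lemma C.2 gives $\Delta\ge2K\omega_m$. Since $\omega_{m^\circ}\le\omega_m$, it follows that $\tilde\Delta\ge K\omega_m$. Thus $\hat m$ exists and $\hat m\le m$. If $\hat m$ does not exist, (i) is trivial and (ii) is vacuous. It remains to show that $|\hat\tau-\tau|\le2\hat m$ when $\hat m$ exists.

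In that case each estimation error is at most $\tilde\Delta/20$. By Lemma 4.1(i), the coordinates discarded in forming $d$ have norm at most $\tilde\Delta/10+2\kappa\omega_{\hat m}\le\tilde\Delta/5$. Hence
$$\|d\|\ge\tfrac45\tilde\Delta\ge\tfrac45K\omega_{\hat m},\qquad\|d\|_1\le2\kappa,\qquad|\langle d,\gamma_j-\tilde\gamma_j\rangle|\le\|d\|^2/16 .$$
A block contained in the first segment therefore has mean score at least $7\|d\|^2/16$. A block contained in the second has mean score at most $-7\|d\|^2/16$. In both cases, Lemma 4.1(ii) gives $\mathbb E|s_j-\mathbb Es_j|\le C\|d\|^2/K$.

Let $j_0=\lfloor(\tau-3n)/(2\hat m)\rfloor$. Blocks $j\le j_0$ lie in the first segment, and blocks $j\ge j_0+2$ lie in the second. Apply (F4) to $|s_j-\mathbb Es_j|$ with $y=\|d\|^2/4$, backward from $j_0$ and forward from $j_0+2$. With conditional probability at least $1-C/K$,
$$\sum_{i=j+1}^{j_0}s_i>0\quad\text{for all }0\le j<j_0,\qquad\sum_{i=j_0+2}^{j}s_i<0\quad\text{for all }j_0+2\le j\le J .$$
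Then $\hat\jmath\in\{j_0,j_0+1\}$, whatever the score of block $j_0+1$. Thus $|\hat\tau-\tau|\le2\hat m$. A large enough $C_0$ makes the total failure probability at most $\alpha+2\beta(n)$. ∎

**Proof of Corollary 4.1.** Apply (2) with $\alpha=1/4$ to the integers within distance $r$ of an estimator. Success probability $3/4$ forces $2r+1\ge(m+1)/2$, so $r\ge m/8$. Part (ii) is Theorem 4.1 with $\alpha=1/8$. ∎

**Proof of Theorem 5.1.** Suppose $\Theta<\infty$. Then $V\le\Theta$. Put $k_0=\lceil mu\rceil-1$, so that $1\le mu/2\le k_0<mu$. Lemma C.1 gives $N(v)>k_0$ for all $v<u$, and hence $\beta(k_0)\ge u$. By Cauchy–Schwarz,
$$B^2\le\sum_{k\ge1}x_k^2\le u\sum_{k\ge1}\int_0^{u\wedge\beta(k)}Q^4\le u\sum_{k\ge1}\frac{\Theta}{(k\vee k_0)^2}\le\frac{2u\Theta}{k_0}\le\frac{4\Theta}m .$$
Together with $V\ge1/2$, this gives $1/2\le m\omega_m^2\le5\Theta$. Corollary 4.1 yields $R(\xi)\asymp\xi^{-2}$.

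For the converse, $u_m\downarrow0$, so $V_m$ increases to $\Theta'=\sup_kk^2\int_0^{b_k}Q^4$. Suppose $\Theta'<\infty$. If $b_k=z_k$, then $k^2\int_0^{b_k}Q^4\ge k^2W(z_k)=kM$. Thus $b_k=\beta(k)$ for all $k>\Theta'/M$. The term $k=1$ shows that $\int_0^1Q^4<\infty$, which controls the remaining $k$. Hence $\Theta<\infty$.

If (1) fails, we therefore have $m\omega_m^2\ge V_m\to\infty$. For any fixed $y>0$, the integer $m=\lceil y\xi^{-2}\rceil$ satisfies $\xi\le c\,\omega_m$ once $\xi$ is small. Corollary 4.1 gives $\liminf_{\xi\to0}\xi^2R(\xi)\ge y/8$, and $y$ is arbitrary. ∎

**Proof of Theorem 5.2.** The first case satisfies (1). For the other two, note that $N(v)=\lceil v^{-1/a}\rceil$ and $W(v)=Mv^s$. Thus
$$u\asymp p^{-a},\qquad m\asymp p^{1+a},\qquad w\asymp p^{-as},\qquad z_k=k^{-1/s}.$$

If $as\le1$, then $pw$ is bounded away from zero. Lemma C.1 gives $\omega^2\asymp w\asymp m^{-as/(1+a)}$.

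If $as>1$, then $b_k=k^{-a}$ and
$$B^2\asymp pw^2+\sum_{k\ge p}k^{-2as}\asymp p^{1-2as}.$$
For $v\le b_k$ we have $k^2\le v^{-2/a}$. Therefore, when $a(1-4/q)<2$,
$$\frac Vm\le\frac1m\int_u^1v^{-2/a-4/q}\,dv=O\Big(\frac{p^{2-a(1-4/q)}}{m}\Big)=O(p^{1-2as}).$$
Hence $\omega^2\asymp m^{-(2as-1)/(1+a)}$. Both remaining cases now follow from Corollary 4.1. ∎

## C Auxiliary Lemmas and Their Proofs

**Lemma C.1.** *For $m\ge m_0$, we have $N(v)\ge mu$ for all $v<u$, and*
$$\tfrac12\le V\le Mmw,\qquad\tfrac12\min(pw^2,Mw)\le B^2\le2Mw .$$
*In particular, $2pw>M$ implies $w\le4B^2$, and $2pw\le M$ implies $pw^2\le2B^2$.*

**Proof.** If $v\le v'<u$, then $N(v)\ge N(v')>mv'$. Let $v'\uparrow u$.

The term $k=1$ in $V$ is at least $1/2$, because $b_1=1$ and $u\le1/2$. Only terms with $k<p$ are nonzero. Each is at most $k^2L^2W(b_k)\le MpL^2\le Mmw$.

For $k<p$ we have $x_k=w$. Thus $B^2\ge\min(p-1,\lfloor M/w\rfloor)\,w^2$, which gives the lower bound. Finally, $B^2\le\int_0^\infty\min(w,M/t)^2dt=2Mw$. ∎

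**Lemma C.2.** *Every law in $\mathcal P$ has the representation in Remark 1, with innovation variance $\sigma^2=\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log g\}$. For two such laws, $\xi_2\le\kappa^2\Delta$. If their innovation variances agree, then also $\Delta\le2\kappa^4\xi_2$.*

**Proof.** By the Wiener–Lévy theorem, the logarithm of a positive function with absolutely summable Fourier coefficients also has absolutely summable coefficients. Write $\log g=\sum_kc_ke^{ik\lambda}$, and set
$$\Phi(\lambda)=\exp\Big(-\sum_{k\ge1}c_ke^{ik\lambda}\Big)=1-\sum_{k\ge1}\phi_ke^{ik\lambda}.$$
Both $\Phi$ and $1/\Phi$ have summable one-sided expansions, and $g=\sigma^2/|\Phi|^2$ with $\sigma^2=e^{c_0}$. This gives the representation. Both $\sigma^2$ and $|\Phi|$ lie in $[1/\kappa,\kappa]$.

For complex $x,y$, we have $|e^x-e^y|\le(|e^x|\vee|e^y|)|x-y|$. With norms in $L^2(d\lambda/2\pi)$, Parseval's identity gives
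$$\xi_2=\|\Phi_1-\Phi_2\|\le\frac{\kappa}{\sqrt2}\|\log g_1-\log g_2\|\le\frac{\kappa^2}{\sqrt2}\|g_1-g_2\|\le\kappa^2\Delta .$$
If the variances agree, the mean value theorem gives $|g_1-g_2|\le2\kappa^4|\Phi_1-\Phi_2|$. Since $\Delta\le\|g_1-g_2\|$, the last claim follows. ∎

**Lemma C.3.** *Suppose Condition A holds, and let $Y$ be as in (B.1). For $d\in\mathbb R^p$, put $Z_t=Y_t\sum_{k=0}^{p-1}d_kY_{t+k}$. For any set $I$ of at most $p$ consecutive times,*
$$\operatorname{Var}\Big(\sum_{t\in I}Z_t\Big)\le C\,p\,m\,\omega^2\big(\|d\|^2+w\|d\|_1^2\big).$$

**Proof.** First suppose $2pw>M$. By $|Y_t|\le2L$, Condition A(c) and (B.2), the variance is at most
$$p^2\,\mathbb EZ_0^2\le4p^2L^2\big(\kappa\|d\|^2+5w\|d\|_1^2\big).$$
Lemma C.1 gives $pL^2\le muL^2\le mw\le4m\omega^2$, which proves the result in this case.

From now on suppose $2pw\le M$. Then $b_k>u$ for $1\le k<p$. Put $Q_u(v)=Q(v\vee u)$ and
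$$\Lambda=\max_{1\le k<p}k^2\int_0^{b_k}Q_u^4 .$$
By Lemma C.1,
$$1\le\Lambda\le V+p^2uL^4\le V+mpw^2\le2m\omega^2 .$$
It therefore suffices to bound the variance by $Cp\Lambda\|d\|^2$.

We use two properties of $Y$. Since $|\mu|\le M$ and $Q\ge1$, (F1) applies to $Y_t$ with $f=(1+M)Q_u$. Also, by (B.2),
$$\Gamma:=\sum_{|k|<2p}|\gamma_Y(k)|\le\kappa+20pw\le\kappa+10M .$$

Let $k_*$ be the largest $k<p$ with $z_k\le\beta(k)$. It exists because $z_1=\beta(1)=1$. Then $b_{k_*}=z_{k_*}$, and $b_k=\beta(k)$ for $k_*<k<p$. We use mixing above the scale $k_*$ and Condition A(c) below it.

*Step 1: Cumulants.* Suppose four ordered times have a gap of at least $i$ between two consecutive ones. By (F2), replace the variables $Y_t$ to the right of the gap by a copy independent of those to the left. The replacement changes them with probability at most $\beta(i)$, and the new joint cumulant is zero.

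By Hölder's inequality and (F1), the fourth moment changes by at most $C\int_0^{\beta(i)}Q_u^4$. Each covariance changes by at most $C\int_0^{\beta(i)}Q_u^2$, and all covariances are bounded by $M$. Since $Q_u\ge1$, the original cumulant has modulus at most $C\int_0^{\beta(i)}Q_u^4$.

Now let $0\le j,k,t<p$. The times $0,j,t,t+k$ have diameter $\delta=j\vee(t+k)$, and $(j+k+t)/2\le\delta\le2p-2$. If $\delta>3k_*$, there is a gap of at least $i=\lceil\delta/3\rceil$, with $k_*<i<p$. Hence $\beta(i)=b_i$ and
$$|\operatorname{cum}(Y_0,Y_j,Y_t,Y_{t+k})|\le\frac{C\Lambda}{i^2}\le\frac{C\Lambda}{(1+j+k+t)^2}. \tag{C.1}$$

*Step 2: Terms of large diameter.* We have
$$\operatorname{Cov}(Y_0Y_j,Y_tY_{t+k})=\gamma_Y(t)\gamma_Y(t+k-j)+\gamma_Y(t+k)\gamma_Y(t-j)+\operatorname{cum}(Y_0,Y_j,Y_t,Y_{t+k}).$$
Take absolute values and sum over $0\le t<p$. Each of the first two terms gives a matrix in $(j,k)$ whose row and column sums are at most $\Gamma^2$. Its operator norm is therefore at most $\Gamma^2$. The bound (C.1) sums over $t$ to at most $C\Lambda/(1+j+k)$, to which (F3) applies. Thus
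$$\sum_{\substack{0\le j,k,t<p\\ j\vee(t+k)>3k_*}}|d_jd_k|\,\big|\operatorname{Cov}(Y_0Y_j,Y_tY_{t+k})\big|\le C\Lambda\|d\|^2. \tag{C.2}$$

*Step 3: Terms of small diameter.* Suppose $d$ is supported on lags at most $3k_*$. Put $z=z_{k_*}$ and $F=\{|X_0|>Q(z)\}$, so that $\mathbb P(F)\le z$. Outside $F$ we have $|Y_0|\le(1+M)Q(z)$. On $F$ we use
$$\Big(\sum_kd_kY_k\Big)^2\le\|d\|^2\sum_{k=0}^{3k_*}Y_k^2 .$$
Cauchy–Schwarz and (F1) then give
$$\mathbb EZ_0^2\le C\|d\|^2\Big(\Gamma\,Q(z)^2+k_*\int_0^zQ_u^4\Big).$$
Since $W(z)=M/k_*$ and $w\le M/(2k_*)$,
$$\Lambda\ge k_*^2\int_0^zQ_u^4\ge k_*^2\,Q(z)^2\,(W(z)-w)\ge\tfrac12k_*Q(z)^2 .$$
Combining the last two displays,
$$\sum_{t=0}^{3k_*}|\operatorname{Cov}(Z_0,Z_t)|\le(3k_*+1)\,\mathbb EZ_0^2\le C\Lambda\|d\|^2. \tag{C.3}$$

*Step 4: Conclusion.* Split a general $d$ into its part on lags at most $3k_*$ and its part on larger lags. At the cost of a factor 2, the parts can be treated separately. For each, the variance is at most
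$$2p\sum_{t=0}^{p-1}|\operatorname{Cov}(Z_0,Z_t)|.$$
For the part on larger lags, every term is covered by (C.2). For the other part, (C.2) covers $t>3k_*$ and (C.3) covers $t\le3k_*$. The variance is therefore at most $Cp\Lambda\|d\|^2$. ∎
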